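# Regression with Tightly Packed Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract**

*This paper determines how accurately a mean or a polynomial trend can be estimated from $n$ sensors confined to an arbitrarily small ball, when the noise is a smooth stationary field. For the Gaussian correlation function in three or more dimensions, the smallest variance of the estimated mean is of order $1/n$, as for independent errors, although no rectangular grid does better than $n^{-1/2}$. For spectral densities decaying like $e^{-|\omega|^\alpha}$, $\alpha>1$, the order in $\mathbb R^d$ is $n^{-\min(1,d/q)}$, where $q=\alpha/(\alpha-1)$, up to a factor $n^{o(1)}$ when $d=q$. The rates are attained by placing the sensors on a short arc of one rational curve.*

## 1 Introduction

Sensors that share a turbulent environment have correlated errors, and the correlation grows as they are moved together. Motivated by plasma equilibrium reconstruction, Jones, Finn and Hengartner [1] showed that the covariance of estimated regression parameters generically vanishes as the correlations tend to one. They then asked whether this offers a "free lunch": can one keep gaining accuracy by crowding more sensors into the same region? For exponential correlation on an interval they found that the variance levels off. They also identified an exceptional case, which includes a common mean measured by identical sensors, where full correlation appeared to leave the information of a single measurement.

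We answer their question for smooth noise, where the outcome is very different. Consider distinct locations $x_1,\dots,x_n$ in the unit ball of $\mathbb R^d$ and the model

$$Y_j=P(x_j)+\eta(x_j),\qquad P(x)=\sum_{|\nu|\le p}\beta_\nu x^\nu. \tag{1}$$

The degree $p$ is fixed, and $p=0$ gives the common mean. The noise is real with mean zero and covariance $\mathbb E[\eta(x)\eta(y)]=\int e^{i\omega\cdot(x-y)}S(\omega)\,d\omega$, where

$$c_1e^{-c_2|\omega|^\alpha}\le S(\omega)\le c_3e^{-c_4|\omega|^\alpha},\qquad \alpha>1,\qquad q=\frac{\alpha}{\alpha-1}. \tag{2}$$

The Gaussian (squared exponential) correlation function has $\alpha=q=2$. With design matrix $\mathsf X=(x_j^\nu)$ and noise covariance matrix $\Sigma$, the best linear unbiased estimator (BLUE) of $\beta$ has covariance $\mathsf V=(\mathsf X^t\Sigma^{-1}\mathsf X)^{-1}$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $S,d,p$.

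Our main result is that, for $d\ne q$,

$$\inf_{x_1,\dots,x_n}\mathsf V_{\nu\nu}\asymp n^{-\min(1,d/q)-2|\nu|/q}. \tag{3}$$

For $d=q$ the same holds up to a factor $n^{o(1)}$. One layout attains all these rates together, and it fits in an arbitrarily small ball with no loss in the constants. Thus, under Gaussian correlation in $\mathbb R^3$, $n$ identical sensors whose correlations are as close to one as desired can be worth $cn$ independent sensors.

The design theory of Sacks and Ylvisaker [2] treats regression functions in the reproducing kernel Hilbert space of the noise, for which the variance levels off as in [1]. Constants do not belong to the Gaussian space [3]. On the line, Dette and Zhigljavsky [4] related the vanishing of the variance to the moment problem, and Xu and Stein [5] found the order $n^{-1/2}$ for equally spaced sensors under Gaussian correlation. Product grids inherit that order in every dimension. To our knowledge the best rate over all layouts was unknown for $d\ge2$. Limits of full correlation for a fixed layout appear in interpolation theory [6, 7] and in the theory of metric magnitude [8]. We shall see that such limits cannot attain (3) for Gaussian correlation when $d\ge2$.

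Section 2 works out an example with three sensors. Section 3 constructs the layouts, and Section 4 proves that their rates are optimal and that grids fall short. Section 5 treats fixed layouts, unequal variances and prediction. Section 6 discusses the results and their limits.

## 2 A simple example

Let three sensors at $-h,0,h$ measure a mean $\mu$, with noise covariance $\sigma^2e^{-(x-y)^2/2\delta^2}$. If neighbors have correlation $\varrho$, the outer sensors have correlation $\varrho^4$. By symmetry the BLUE depends only on the central reading $Y_0$ and the average $\bar Y$ of the other two.

The contrast $\bar Y-\varrho Y_0$ is uncorrelated with $Y_0$. It has mean $(1-\varrho)\mu$ and variance $\sigma^2(1-\varrho^2)^2/2$. Adding the information from the two gives

$$\frac{\sigma^2}{V(\hat\mu)}=1+\frac{2}{(1+\varrho)^2}\longrightarrow\frac32\qquad(\varrho\to1). \tag{4}$$

At $\varrho=1$ the readings coincide and the variance is $\sigma^2$, but the limiting variance is $2\sigma^2/3$. So inequality (21) in the remark after Theorem 1 of [1], which bounds the limiting variance below by the variance at full correlation, does not hold in general.

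The gain comes from the second derivative of the noise, which the cluster measures and which is correlated with the noise itself. Using it requires a large negative weight on $Y_0$. With many sensors, the design problem is to decide which derivatives to measure.

## 3 Regression with sensors on a short arc

We first describe the idea. Under (2) the noise extends analytically to $\mathbb C^d$ and grows at most like $\exp(C|z|^q)$. Hence about $\ell^q$ derivatives along a line suffice to extrapolate it over a distance $\ell$. Extrapolating in all directions with a full Taylor polynomial costs $\ell^{qd}$ sensors.

A curve can be much cheaper. For small $\varepsilon$, the hyperbola $t\mapsto(t,\varepsilon/(t-1))$ follows both the horizontal axis and the vertical line through $(1,0)$, so derivatives at $t=0$ carry information about both lines. This is the familiar smoothing of a node of an algebraic curve. Repeating it gives one rational curve that imitates a tree of lines.

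A tree with $(\rho/\ell)^d$ lines of each length $\ell$ fills a cube of side $\rho$. If the costs of the lines simply added, the total would be $\sum_\ell\rho^d\ell^{q-d}$, which is of order $\rho^{\max(d,q)}$ for $d\neq q$. The proof must keep the losses at successive junctions from compounding.

Define the diagonal matrix

$$\mathsf D(n,k)=\min(n,k^{d/q})\,\mathrm{diag}\big(k^{2|\nu|/q}\big)_{|\nu|\le p}.$$

THEOREM 1. *Assume (2) and $d\neq q$. For every $n\ge C$, every neighborhood of the origin contains $n$ locations for which*

$$\mathsf X^t\Sigma^{-1}\mathsf X\succeq c\,\mathsf D(n,n).$$

*For $d=q$ the same holds with $c$ replaced by $\exp(-C(\log n)^{4/5})$.*

### 3.1 The curve

Let $B_*$ be a sufficiently large constant depending on $d$ and $p$. Take integers $B_1,\dots,B_G\ge B_*$ and lengths $1=\ell_0<\ell_1<\dots<\ell_G$ such that

$$B_g+1\le\frac{\ell_g}{\ell_{g-1}}\le B_g^{2d},\qquad B_{g-1}\le B_g^4\ \ (g\ge2),\qquad\sum_g(\log B_g)^{-1/2}\le1. \tag{5}$$

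Put $Q_g=B_1\cdots B_g$ and $Q=Q_G$.

Each *generation* $g$ consists of $d$ *levels*, one per coordinate, for a total of $L=dG$ levels. For $i=(g-1)d+j$ with $1\le j\le d$, set

$$b_i=B_g,\qquad\lambda_i=\ell_g,\qquad v_i=\lambda_ie_j,$$

where $e_j$ is the $j$th coordinate vector. Then $\lambda_{i-1}\le\lambda_i\le b_i^{2d}\lambda_{i-1}$ and $\lambda_1+\dots+\lambda_i\le2d\lambda_i$. The *nodes* of level $i$ are $\xi_k=1+k/b_i$ for $0\le k<b_i$.

Given numbers $0<\varepsilon_i\le e^{-b_i}$ for $i\ge2$, define rational maps into $\mathbb C^d$ by $\gamma_1(t)=tv_1$ and

$$\gamma_i(t)=tv_i+\sum_k\Big[\gamma_{i-1}\Big(\frac{\varepsilon_i}{t-\xi_k}\Big)-\gamma_{i-1}\Big(-\frac{\varepsilon_i}{\xi_k}\Big)\Big],\qquad\Gamma=\gamma_L. \tag{6}$$

They have real coefficients and vanish at $0$.

Let $\mathcal T_1$ be the set of nodes of level 1, and let

$$\mathcal T_i=\{\xi_k+\varepsilon_i/u:\ 0\le k<b_i,\ u\in\mathcal T_{i-1}\}\subset[1,2].$$

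The *targets* are the points of $T=\Gamma(\mathcal T_L)$. These are the places to which the noise will be extrapolated. Write $\|F\|_T^2=\sum_{a\in T}|F(a)|^2$.

Finally we define *branches*. The only branch of level $L$ is the identity map. The branches of level $i-1$ are the maps $u\mapsto\varphi(\xi_k+\varepsilon_i/u)$, where $\varphi$ is a branch and $\xi_k$ a node of level $i$. As $\varphi$ runs over the branches of level $i$, the sets $\varphi(\mathcal T_i)$ partition $\mathcal T_L$. Put $r_i=4b_{i+1}\varepsilon_{i+1}$ for $i<L$, and $r_L=0$.

LEMMA 1. *The following hold uniformly in the choices above.*

*(a) $\Gamma$ is holomorphic near $0$, and $\Gamma'(0)\ne0$.*

*(b) $T$ consists of $Q^d$ real points of norm at most $6d\ell_G$, at mutual distances at least 1. For $P$ as in (1),*

$$\|P\|_T^2\asymp Q^d\sum_\nu\beta_\nu^2\,\ell_G^{2|\nu|}. \tag{7}$$

*(c) Let $\varphi$ be a branch of level $i$. Then $\Gamma\circ\varphi$ is holomorphic wherever $|t|\ge r_i$ and, if $i\ge2$, $\min_k|t-\xi_k|\ge2\varepsilon_i$. For $|t|\ge6d+2$ and $t_0\in\mathcal T_i$,*

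$$|\Gamma(\varphi(t))-\Gamma(\varphi(t_0))|\le2\lambda_i|t|.$$

**Proof.** (a) We show by induction that $\gamma_i$ is holomorphic on $|t|\le1/2$, with $|\gamma_i(t)|\le2\lambda_i|t|$ there. Assume this for $i-1$. In (6), each constant term has norm at most $2\lambda_i\varepsilon_i$. Each variable term with $|t-\xi_k|\ge1/(2b_i)$ has norm at most $4\lambda_ib_i\varepsilon_i$. Together these contribute at most $\lambda_i/b_i^3$. In particular,

$$|\gamma_i(t)-tv_i|\le\lambda_i/b_i^3\qquad(|t|\le1/2\ \text{ or }\ |t|\ge3). \tag{8}$$

The Schwarz lemma completes the induction and gives $\gamma_i'(0)\ne0$.

The same estimate shows that

$$\psi_{ik}(t)=\gamma_i(t)-\gamma_{i-1}\big(\varepsilon_i/(t-\xi_k)\big)$$

is holomorphic on $|t-\xi_k|\le1/(2b_i)$ and lies within $\lambda_i/b_i^3$ of $tv_i$ there. Cauchy's estimate gives

$$|\psi_{ik}'(t)|\le2\lambda_i\qquad\big(|t-\xi_k|\le1/(4b_i)\big). \tag{9}$$

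(b) For $t=\xi_k+\varepsilon_i/u\in\mathcal T_i$, the bound on $\psi_{ik}$ gives

$$|\gamma_i(t)-\xi_kv_i-\gamma_{i-1}(u)|\le2\lambda_i/b_i^3. \tag{10}$$

At level 1 this holds with $\gamma_0=0$ and no error. Summing, we get $|\gamma_i|\le6d\lambda_i$ on $\mathcal T_i$.

During generation $g$, the errors in (10) add at most $4d\ell_g/B_g^3$ to the width of $\gamma_i(\mathcal T_i)$ in each coordinate. The terms $\xi_kv_i$ add $\ell_g-\ell_g/B_g$. By (5),

$$\ell_g/B_g-\ell_{g-1}-4d\ell_g/B_g^3\ge\ell_g/B_g^3. \tag{11}$$

It follows by induction that every width is at most $\ell_g-1$ at the end of generation $g$.

Next we show by induction that distinct $t,t'\in\mathcal T_i$ satisfy

$$|\gamma_i(t)-\gamma_i(t')|\ge1+\lambda_ib_i^{-3}|t-t'|. \tag{12}$$

If they belong to different nodes, their images differ in the direction of $v_i$ by at least $\ell_g/B_g-(\ell_{g-1}-1)-4d\ell_g/B_g^3$. Then (12) follows from (11) and $|t-t'|\le1$. If they belong to the same node, then $|t-t'|\le\varepsilon_i|u-u'|$. By (9) and the induction hypothesis, the left side of (12) is at least

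$$1+\big(\lambda_{i-1}b_{i-1}^{-3}\varepsilon_i^{-1}-2\lambda_i\big)|t-t'|.$$

This suffices, because $\lambda_{i-1}b_{i-1}^{-3}\varepsilon_i^{-1}\ge\lambda_ib_i^{-2d-12}e^{b_i}\ge3\lambda_i$. So the $Q^d$ targets are distinct and separated.

By (10), $T/\ell_G$ splits into $B_G^d$ groups of equal size, each within $C_d/B_G$ of its own point of the grid $\{1+k/B_G:0\le k<B_G\}^d$. For large $B_*$ we therefore have $Q^{-d}\|P\|_T^2\asymp\int_{[1,2]^d}P(\ell_Gx)^2dx$. This gives (7), since all norms on polynomials of degree at most $p$ are equivalent.

(c) Put $E_\varphi=\Gamma\circ\varphi-\gamma_i$. We claim that $E_\varphi$ is holomorphic on $|t|\ge r_i$, and that on $|t|\ge1/2$ both its derivative and the diameter of its range are at most $\lambda_i$. At level $L$ it is zero.

Suppose the claim holds for $\varphi$ at level $i$, and let $\tilde\varphi(u)=\varphi(\xi_k+\varepsilon_i/u)$. Then

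$$E_{\tilde\varphi}(u)=(E_\varphi+\psi_{ik})(\xi_k+\varepsilon_i/u).$$

For $|u|\ge r_{i-1}$ the argument lies in the disc of (9), where $E_\varphi+\psi_{ik}$ is holomorphic with derivative at most $3\lambda_i$. On $|u|\ge1/2$, the derivative of $E_{\tilde\varphi}$ and the diameter of its range are thus at most $12\lambda_i\varepsilon_i\le\lambda_{i-1}$. This proves the claim.

By (6), $\gamma_i$ is holomorphic wherever $\min_k|t-\xi_k|\ge2\varepsilon_i$. By (8) and the bound on $\gamma_i(t_0)$, the distance in (c) is at most $\lambda_i(|t|+6d+2)$. □

### 3.2 From the origin to the targets

Fix $K\ge1$. We now choose the $\varepsilon_i$. Starting from $N_0=0$, set

$$\theta_i=(\log b_i)^{-1/2},\qquad R_i=b_i^{128},\qquad\Phi_i=K(2\lambda_iR_i)^q,$$

$$J_i=(1+\theta_i)b_iN_{i-1},\qquad N_i=(1+\theta_i)J_i+\Phi_i,$$

$$\Lambda_i=\frac{16N_i}{\theta_iN_{i-1}},\qquad\varepsilon_i=e^{-\Lambda_i}\qquad(i\ge2).$$

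Since $N_i\ge b_iN_{i-1}$, we have $\varepsilon_i\le e^{-b_i}$ as required. Informally, $N_i$ is the number of derivatives spent on a branch of level $i$, and $J_i$ is the part passed on to the next level down. By (5), $\prod_i(1+\theta_i)^2\le e^{2d}$. Hence

$$N_L\le e^{2d}\sum_i\Phi_i\,b_{i+1}\cdots b_L\le CK\sum_gB_g^{128q+d}\,(Q/Q_g)^d\,\ell_g^{\,q}. \tag{13}$$

LEMMA 2. *Let $F$ be entire on $\mathbb C^d$, with*

$$\sum_{a\in T}\sup_{|z|\le r}|F(a+z)|^2\le e^{2Kr^q}\qquad\text{for all }r\ge1. \tag{14}$$

*If $F\circ\Gamma$ vanishes to order at least $N_L$ at $0$, then $\|F\|_T\le e^{-K}$.*

**Proof.** Define a region and its core by

$$\Omega_i=\{r_i\le|t|\le R_i,\ \min_k|t-\xi_k|\ge2\varepsilon_i\},$$

$$\Omega_i^0=\{1/2\le|t|\le3,\ \min_k|t-\xi_k|\ge1/(4b_i)\}.$$

For $i=1$, omit the conditions involving the nodes. Let

$$u_i(t)=\tfrac12\log\sum_\varphi|F(\Gamma(\varphi(t)))|^2,\qquad m_i=\max_{\Omega_i^0}u_i,$$

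where the sum is over the branches of level $i$. By Lemma 1(c), $u_i$ is the logarithm of the norm of a holomorphic vector function on $\Omega_i$, so it is subharmonic. We compare it with the harmonic function

$$h_i(t)=N_i\log|t|-\frac{J_i}{b_i}\sum_k\log|t-\xi_k|.$$

Note that $J_1=0$. For $i\ge2$ and $t\in\Omega_i^0$, the $j$th nearest node is at distance at least $j/(4b_i)$. The product of the distances is therefore at least $(4e)^{-b_i}$. So $h_i\le5N_i$ on the core at every level. The boundary of $\Omega_i$ has three parts.

*The circle $|t|=r_i$, for $i<L$.* For each node $\xi_k$ of level $i+1$, the point $\xi_k+\varepsilon_{i+1}/t$ lies in $\Omega_{i+1}^0$. Hence $u_i\le m_{i+1}+\frac12\log b_{i+1}$. Also $h_i\ge N_i\log r_i-N_i$. As $N_i\ge1$, this gives

$$u_i-h_i\le m_{i+1}+N_i\Lambda_{i+1}+N_i.$$

For $i=L$, the vanishing hypothesis makes $u_L-h_L$ bounded above near $0$, so that point can be ignored in the maximum principle.

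*The circles $|t-\xi_k|=2\varepsilon_i$, for $i\ge2$.* The sum defining $u_i(t)$ is part of the sum defining $u_{i-1}$ at $\varepsilon_i/(t-\xi_k)$, a point of modulus $1/2$. Hence $u_i\le m_{i-1}$. The other nodes are within distance 1 of $t$, so $h_i\ge J_i\Lambda_i/b_i-2N_i$.

*The circle $|t|=R_i$.* By Lemma 1(c), the points $\Gamma(\varphi(t))$ lie within $2\lambda_iR_i$ of distinct targets. So (14) gives $u_i\le\Phi_i$. Also $h_i\ge(N_i-J_i)\log R_i-N_i$.

The maximum principle now yields

$$m_i\le7N_i+\max\Big\{m_{i+1}+N_i\Lambda_{i+1},\ \ m_{i-1}-\frac{J_i\Lambda_i}{b_i},\ \ \Phi_i-(N_i-J_i)\log R_i\Big\}. \tag{15}$$

The first entry is absent for $i=L$, and the second for $i=1$.

Put $\Delta_1=N_1$ and $\Delta_i=\Delta_{i-1}+N_{i-1}(\Lambda_i+8)$. The increment is at most $24N_i/\theta_i$. Since $\theta_{i-1}\ge\theta_i/2$, the quantity $N_i/\theta_i$ at least doubles at each level. Thus $\Delta_i\le48N_i/\theta_i$. Moreover $\Phi_i\le N_i$ and $N_i-J_i\ge\theta_iN_i/2$, so

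$$7N_i+\Delta_i+\Phi_i\le56N_i/\theta_i<64N_i/\theta_i\le(N_i-J_i)\log R_i.$$

We also have $J_i\Lambda_i/b_i=N_{i-1}\Lambda_i+16N_i$. In terms of $M_i=m_i+\Delta_i$, inequality (15) therefore implies

$$M_i\le\max\{M_{i+1}-N_i,\ M_{i-1}-N_i,\ 0\}.$$

Applied at an index where $M_i$ is largest, this shows that all $M_i\le0$. In particular $m_1\le-N_1\le-Kb_1$. Summing over the nodes of level 1,

$$\|F\|_T^2=\sum_ke^{2u_1(\xi_k)}\le b_1e^{-2Kb_1}\le e^{-2K}.\qquad\square$$

### 3.3 Proof of Theorem 1

Let $\mathcal H$ be the Hilbert space of entire functions

$$f(z)=\int e^{i\omega\cdot z}\phi(\omega)S(\omega)\,d\omega,\qquad\|f\|^2=\int|\phi|^2S\,d\omega<\infty.$$

The evaluations at the sensors have Gram matrix $\Sigma$, so

$$\beta^t\mathsf X^t\Sigma^{-1}\mathsf X\beta=\min\{\|f\|^2:\ f\in\mathcal H,\ f(x_j)=P(x_j)\text{ for all }j\}. \tag{16}$$

By Plancherel's theorem and (2),

$$\int_{\mathbb R^d}|f(x+iy)|^2dx=(2\pi)^d\int e^{-2\omega\cdot y}|\phi|^2S^2\,d\omega\le Ce^{C|y|^q}\|f\|^2.$$

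The value of $|f|^2$ at a point is at most its average over the surrounding unit ball of $\mathbb C^d$. For $r\ge1$, any point is within distance $r+1$ of at most $Cr^d$ targets, because they are separated. Therefore

$$\sum_{a\in T}\sup_{|z|\le r}|f(a+z)|^2\le e^{Cr^q}\|f\|^2\qquad(r\ge1). \tag{17}$$

By Lemma 1(b), the corresponding sum for $P$ is at most $Cr^{2p}\|P\|_T^2$. These constants do not depend on the choices made in building the curve. We can therefore fix $K=K(S,d,p)\ge1$ so that $F=(f-P)/(\|f\|+\|P\|_T)$ satisfies (14) for every $f\in\mathcal H$ and $P\ne0$.

Suppose that $(f-P)\circ\Gamma$ vanishes to order at least $N_L$ at $0$. Lemma 2 gives $\|f-P\|_T\le\frac12(\|f\|+\|P\|_T)$. Together with (17), this yields

$$\|P\|_T\le2\|f\|_T+\|f\|\le C_0\|f\| \tag{18}$$

for a constant $C_0=C_0(S,d,p)$.

*Placing the sensors.* Let $n\ge N_L$, and put $x_j=\Gamma(js)$ for $j=1,\dots,n$. For small $s>0$ these points are real and distinct, and they lie in the prescribed neighborhood. We claim that, for all small $s$, the minimum in (16) is at least $\|P\|_T^2/(4C_0^2)$ for every $P$.

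Otherwise, along a sequence $s\to0$, there are polynomials with $\|P_s\|_T=1$ and interpolants with $\|f_s\|\le1/(2C_0)$. Pass to a subsequence on which $P_s\to P$ and $f_s\to f$ weakly, and hence locally uniformly. Each $(f_s-P_s)\circ\Gamma$ has $n$ zeros tending to $0$. By Hurwitz's theorem $(f-P)\circ\Gamma$ vanishes to order at least $n$ at $0$, contradicting (18).

By (7), we have shown that whenever $n\ge N_L$ and $s$ is small,

$$\mathsf X^t\Sigma^{-1}\mathsf X\succeq c\,Q^d\,\mathrm{diag}\big(\ell_G^{2|\nu|}\big). \tag{19}$$

*Choosing the generations.* Fix a large integer $j_0$. Given a large number $\rho$, let $j_1$ be the largest index with $\prod_{j=j_0}^{j_1}2^{j^4}\le\rho$. Define the increasing list

$$A_j=2^{j^4}\quad(j_0\le j<j_1),\qquad A_{j_1}=\Big\lfloor\rho\Big/\prod_{j<j_1}A_j\Big\rfloor.$$

Its product $Z$ lies in $[\rho/2,\rho]$, and $j^4\le\log_2A_j\le j^4+(j+1)^4$ for every $j$. For large $j_0$, all entries exceed $B_*$, each is at most the fourth power of its neighbors, and $\sum_j(\log A_j)^{-1/2}\le1/2$. The logarithms of the partial products grow like $j^5$. So, for any fixed $a,a'>0$,

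$$\sum_jA_j^a\Big(\prod_{j'<j}A_{j'}\Big)^{-a'}=O(1),\qquad\sum_jA_j^a\le\exp\big(O((\log\rho)^{4/5})\big). \tag{20}$$

*Case $d\le q$.* Let the $B_g$ be this list in decreasing order, and put $\ell_g=(B_g+1)\ell_{g-1}$. Then (5) holds, $Q=Z$ and $\ell_g\asymp Q_g$. Thus

$$(Q/Q_g)^d\ell_g^{\,q}\asymp Q^q(Q/Q_g)^{-(q-d)}.$$

If $d<q$, then (13) and (20) give $N_L\le C\rho^q$, and we take $\rho=cn^{1/q}$. If $d=q$, they give $N_L\le\rho^q\exp(C(\log\rho)^{4/5})$, and we take $\rho=n^{1/q}\exp(-C(\log n)^{4/5})$. In both cases $N_L\le n$ and $Q\asymp\ell_G\asymp\rho$, so (19) is the required bound.

*Case $d>q$.* Let the $B_g$ be the list in increasing order, followed by the list in decreasing order. Put

$$\frac{\ell_g}{\ell_{g-1}}=\begin{cases}B_g+1&\text{in the first half,}\\(B_g+1)B_g^{2(d-q)/q}&\text{in the second half.}\end{cases}$$

Then (5) holds, $Q=Z^2$ and $\ell_G\asymp Q^{d/q}$. Moreover

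$$(Q/Q_g)^d\ell_g^{\,q}\asymp\begin{cases}Q^d\,Q_g^{-(d-q)}&\text{in the first half,}\\Q^d\,(Q/Q_g)^{-(d-q)}&\text{in the second half.}\end{cases}$$

Now (13) and (20) give $N_L\le CQ^d$. Taking $\rho=cn^{1/(2d)}$, we obtain $N_L\le n$, $Q^d\asymp n$ and $\ell_G\asymp n^{1/q}$. Again (19) is the required bound. □

## 4 Implications for the choice of sampling locations

The next result bounds the information in every layout. It also shows the cost of letting many sensors share their coordinates, as they do on a grid.

THEOREM 2. *Assume (2). If $n$ sensors lie in the unit ball and each coordinate takes at most $k$ distinct values among them, then*

$$\mathsf X^t\Sigma^{-1}\mathsf X\preceq C\,\mathsf D(n,k).$$

**Remark.** Every layout satisfies the hypothesis with $k=n$, so Theorems 1 and 2 together prove (3). A product grid with $n=k^d$ points, equally spaced or not, estimates the mean with variance at least $cn^{-1/q}$. For Gaussian correlation in three dimensions, such a grid needs at least $cn^2$ sensors to match $n$ sensors on the curve.

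**Proof.** We use Turán's lemma [10]: if $g(t)=\sum_{j\le k}a_je^{is_jt}$ with real $s_j$, and $I'\subset I$ are intervals, then

$$\sup_I|g|\le(C|I|/|I'|)^{k-1}\sup_{I'}|g|,$$

with an absolute constant $C$.

Suppose in addition that $|s_j|\le1$ and that $|g(t)|\le e^{|t|^\alpha}$ on $\mathbb R$. With $\tau=k^{1/\alpha}$, the lemma gives $\log|g(t)|\le k\log(C|t|/\tau)$ for $|t|\ge\tau$. Hence

$$\int_{\mathbb R}\frac{\log^+|g(t)|}{t^2}\,dt\le C(\tau^{\alpha-1}+k/\tau)\le Ck^{1/q}.$$

For complex $\zeta$, the value $\log|g(\zeta)|$ is at most $|\mathrm{Im}\,\zeta|$ plus the Poisson integral of $\log^+|g|$. Splitting that integral at $|t|=2$ gives

$$\log|g(\zeta)|\le2^\alpha+Ck^{1/q}|\mathrm{Im}\,\zeta|\qquad(|\zeta|\le1).$$

Now apply this to one variable at a time. If $g$ is an exponential sum on $\mathbb R^d$ with at most $k$ frequencies in each variable, all in $[-1,1]$, we obtain

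$$|g(y)|\le e^{\sum_j|y_j|^\alpha}\text{ on }\mathbb R^d\quad\Longrightarrow\quad|g(\zeta)|\le C\text{ for }\max_j|\zeta_j|\le k^{-1/q}. \tag{21}$$

For weights $w\ne0$, let $W(\omega)=\sum_jw_je^{i\omega\cdot x_j}$, so that $w^t\Sigma w=\int|W|^2S$. Put $\chi(\omega)=a\sum_j|\omega_j|^\alpha$. By (2), we can choose $a\ge1$ so that $S(\omega')\ge ce^{-\chi(\omega)}$ whenever $|\omega'-\omega|\le2$. Let $M$ be the maximum of $|W|e^{-\chi}$, attained at $\omega_0$.

Applying (21) to $W(y/a)/M$ and using Cauchy's estimates, we get

$$\Big|\sum_jw_jx_j^\nu\Big|=|\partial^\nu W(0)|\le CMk^{|\nu|/q}. \tag{22}$$

We next bound $M$ in two ways.

First, put $A=C(1+|\omega_0|)^{\alpha-1}$ with $C$ large. The mean value theorem and the inequality $x\le1+x^\alpha$ for $x\ge0$ give

$$\chi(\omega_0+y/A)-\chi(\omega_0)\le d+\sum_j|y_j|^\alpha.$$

So (21) applies to $e^{-d}W(\omega_0+y/A)/W(\omega_0)$. It follows that $|W|\ge|W(\omega_0)|/2$ on a ball of radius $ck^{-1/q}/A$ about $\omega_0$. Therefore

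$$w^t\Sigma w\ge cM^2e^{\chi(\omega_0)}A^{-d}k^{-d/q}\ge cM^2k^{-d/q}.$$

Second, we use a rank argument of the kind behind Vybíral's inequality [9]. Consider the integral operator with kernel $W(\omega_0+y-y')$ on $L^2$ of the unit ball. Its rank is at most $n$, and its trace is a fixed positive multiple of $W(\omega_0)$. The squared modulus of the trace is at most $n$ times the squared Hilbert–Schmidt norm. Thus

$$|W(\omega_0)|^2\le Cn\int_{|y|\le2}|W(\omega_0+y)|^2dy,$$

which gives $w^t\Sigma w\ge cM^2/n$.

Combining the two bounds with (22) yields

$$\Big(\sum_jw_jP(x_j)\Big)^2\le C\,\big(\beta^t\mathsf D(n,k)\beta\big)\,w^t\Sigma w.$$

Dividing by $w^t\Sigma w$ and maximizing over $w$ proves the theorem. □

## 5 Extensions and related limits

### 5.1 A fixed layout in the limit of full correlation

In [1], full correlation is reached by fixing the sensors and letting the correlation length grow. The layouts of Section 3 are instead adapted to the correlation length. For Gaussian correlation the difference changes the rate.

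THEOREM 3. *Let $n\ge2$ fixed, distinct sensors in $\mathbb R^d$ measure a common mean, with covariance $\sigma^2e^{-|x-y|^2/2\delta^2}$. Then $I=\lim_{\delta\to\infty}\sigma^2/V(\hat\mu)$ exists, and*

$$I\le\min\big(n/2,\ C_d\,n^{d/(d+1)}\big).$$

*The value $n/2$ is attained when $d\ge n-2$. The order $n^{d/(d+1)}$ is attained in every fixed dimension.*

**Proof.** Give power series the norm in which monomials are orthogonal and $\|z^\nu\|^2=\nu!$. Let $\zeta$ be a standard normal vector in $\mathbb R^d$. With $y_j=x_j/\delta$, the function $g(z)=\sum_jw_je^{y_j\cdot z-|y_j|^2/2}$ satisfies $\mathbb Eg(\zeta)=\sum_jw_j$ and $\sigma^2\|g\|^2=w^t\Sigma w$. Hence $\sigma^2/V(\hat\mu)$ is the maximum of $(\mathbb Eg(\zeta))^2/\|g\|^2$ over such $g$.

Following de Boor and Ron [6], let $\Pi=\bigoplus_k\Pi_k$ be the span of the lowest homogeneous parts of the functions in $\mathrm{span}\{e^{x_j\cdot z}\}$. Like that span, $\Pi$ is closed under differentiation. Filtering the span by order of vanishing gives a basis $g_1,\dots,g_n$ whose lowest parts, of degrees $k_j$, form a basis of $\Pi$.

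As $\delta\to\infty$, the functions $\delta^{k_j}g_j(z/\delta)$ converge in norm to these lowest parts, and their expectations converge as well. The spaces $\Pi_k$ are orthogonal, and odd polynomials have mean zero. Therefore

$$I=1+\sum_{k\ge1}I_k,\qquad I_k=\max\{(\mathbb Eg(\zeta))^2:\ g\in\Pi_{2k},\ \|g\|\le1\}.$$

Write $g\in\Pi_{2k}$ as $\langle\mathsf A,z^{\otimes2k}\rangle$ with $\mathsf A$ a symmetric tensor, and view $\mathsf A$ as an operator on $(\mathbb R^d)^{\otimes k}$. Then

$$\mathbb Eg(\zeta)=(2k-1)!!\,\mathrm{trace}\,\mathsf A,\qquad\|g\|^2=(2k)!\,\mathrm{trace}\,\mathsf A^2.$$

The rank of $\mathsf A$ is the dimension of the span of the $k$th derivatives of $g$, which is at most $\dim\Pi_k$. Thus

$$I_k\le a_k\dim\Pi_k,\qquad a_k=4^{-k}\binom{2k}{k}\le\min(1/2,\,k^{-1/2}).$$

If $k$ is the top degree of $\Pi$, then $I_k=0$. The remaining positive degrees have total dimension at most $n-2$. So $I\le1+(n-2)/2=n/2$.

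The maximum of $(\mathbb Eg(\zeta))^2/\|g\|^2$ over all polynomials of degree at most $2m$ in each variable is $(\sum_{k\le m}a_k)^d$. Hence $I\le C_dm^{d/2}+nm^{-1/2}$. Taking $m\asymp n^{2/(d+1)}$ gives the second bound.

For $n=2$ we have $I=1$. For $n\ge3$, take the origin and the vertices of a centered regular simplex in $\mathbb R^{n-2}$. Then $|z|^2\in\Pi_2$, which gives $I_1\ge(n-2)/2$ and so $I=n/2$.

For fixed $d$, choose $M\asymp m^{(d-1)/2}$ unit vectors $u_j$ in the positive orthant, at mutual distances at least $m^{-1/2}$. Put $4m+1$ sensors on each line $\mathbb Ru_j$, away from the origin. For $m\le k\le2m$, the polynomial $g=\sum_j(u_j\cdot z)^{2k}$ lies in $\Pi_{2k}$. Its mean is $(2k-1)!!\,M$, and

$$\|g\|^2=(2k)!\sum_{i,j}(u_i\cdot u_j)^{2k}\le(2k)!\sum_{i,j}e^{-k|u_i-u_j|^2}\le C_d(2k)!\,M.$$

So $I_k\ge c_dMk^{-1/2}$, and $I\ge c_dm^{d/2}$ with $n\asymp m^{(d+1)/2}$ sensors. Adding sensors cannot lower $I$, which covers the other values of $n$. □

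### 5.2 Unequal variances

Suppose, as in Section 4 of [1], that $Y_j=\mu+\eta(x_j)/\tau(x_j)$ with a known profile $\tau$. Let $\tau$ be a polynomial of exact degree $p$ that is positive on the unit ball. Multiplying by $\tau$ gives (1) with $P=\mu\tau$. For $d\ne q$, Theorems 1 and 2 show that the best variance of $\hat\mu$ has order $n^{-\min(1,d/q)-2p/q}$. For a linear profile and Gaussian correlation in $\mathbb R^3$, this is $n^{-2}$.

### 5.3 Prediction

The sensors of Section 3 also recover the noise at the targets. With $P=0$, the limiting argument of Section 3.3 shows that, for small $s$, every $f\in\mathcal H$ vanishing at the sensors satisfies $\|f\|_T\le2e^{-K}\|f\|$. Equivalently, when the trend is known, the errors of best linear prediction on $T$ have a covariance matrix of norm at most $4e^{-2K}$. By (13), the number of sensors needed grows only linearly in $K$.

So for $d>q$, and any fixed accuracy, $n$ sensors in an arbitrarily small ball predict the field at a number of separated points proportional to $n$.

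## 6 Summary and discussion

For noise satisfying (2), the free lunch considered in [1] exists, and Theorems 1 and 2 determine its size. For a common mean under Gaussian correlation, the smallest variances have the following orders.

| Layout | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Product grid with $k^d$ points | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| Fixed layout, $\delta\to\infty$ | $n^{-1/2}$ | $n^{-2/3}$ | $n^{-d/(d+1)}$ |
| Any layout in a ball, however small | $n^{-1/2}$ | $n^{-1+o(1)}$ | $n^{-1}$ |

The first row follows from the case $d=1$, since the Gaussian correlation factors over coordinates. Two constraints govern the last row: $n$ sensors are worth at most $Cn$ independent ones, and they can extrapolate only over a distance of order $n^{1/q}$. For $d\ne q$, the construction shows that nothing else limits the order of the variance.

In the critical case $d=q$, which includes Gaussian correlation in the plane, our bounds differ by the factor $\exp(C(\log n)^{4/5})$. We do not know whether some unbounded factor is necessary.

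The results concern the exact model (1). The weights can be extremely large, and we claim no stability under independent instrument error or errors in the sensor positions. Within the model, however, neither a small observation region nor correlations close to one prevents the mean from being estimated at the rate of independent sampling when $d>q$.
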